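# A Tight Trade-off Between Time and Asymptotic Regret for Deterministic Online Linear Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order online algorithms reach regret $O(d\ln T)$ on $T$ examples of dimension $d$, at a cost of order $d^2$ operations per example. We determine what a deterministic learner can guarantee with less, on worst-case sequences of bounded examples with the squared, squared hinge or logistic loss. In exact real arithmetic, with an average of $\tau$ operations per example and $\tau$ between a constant multiple of $d$ and $d^2$, the best regret is $\Theta\big((d^3/\tau)\ln T\big)$ once $T$ exceeds a threshold that depends on $d$. The lower bound uses no complexity conjecture, and it allows unlimited memory and nonlinear predictions. It is matched by performing one full Newton update every $\Theta(d^2/\tau)$ examples. The lower bound also holds for machines with $O(\ln T)$-bit words and $\tau$ below a small multiple of $d^2$. There it applies at polynomial horizons, provided that each example has a limited influence on which words are accessed.

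**Keywords:** online learning, quasi-Newton methods, regret, computational lower bounds

## 1. Introduction

A learning algorithm can take many cheap steps or fewer expensive ones. A gradient step on a linear model costs $O(d)$ operations. A second-order step costs $O(d^2)$ and removes the effect of ill-conditioning. Bordes, Bottou and Gallinari (2009) argued that such choices affect only the constant in the learning rate, and that this constant must be weighed against the cost of a step. Their SGD-QN algorithm saves time in two ways: it simplifies the rescaling matrix, and it performs costly updates only once every `skip` examples. This raises the question of how good the best possible compromise is. Answering it requires a lower bound that covers all algorithms with a given running time.

We study the question for worst-case regret. The *Vovk–Azoury–Warmuth forecaster* (Vovk, 2001; Azoury and Warmuth, 2001) and the *Online Newton Step* (Hazan et al., 2007) have regret $O(d\ln T)$. *Faster Newton variants* reduce or remove the cost of the projections (Mhammedi and Gatmiry, 2023; Wang et al., 2025; arXiv:2612.36679), but still spend order $d^2$ per example. *Sketched Newton methods* (Luo et al., 2016) are cheaper, and their guarantees depend on the decay of the spectrum.

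Several kinds of lower bounds are related. *Memory lower bounds* (Sharan et al., 2019; Dagan et al., 2019; Marsden et al., 2022) do not apply to a learner that stores a full matrix and seldom consults it. *Conditional time lower bounds* are known for maintaining a least-squares solution (Jiang et al., 2023), and rest on the online matrix-vector conjecture. *Unconditional bounds* are known for exact matrix-vector products, both in algebraic models (Winograd, 1970; Frandsen et al., 2001) and in the cell-probe model over large fields (Clifford et al., 2015). A learner, however, does not have to compute any prescribed quantity. It outputs one number per example and is judged by its cumulative loss. We know of no earlier unconditional proof that optimal regret requires superlinear time per example.

This paper makes three contributions, all for deterministic learners and worst-case sequences.

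1. In real arithmetic and for long enough horizons, $\tau\ge d$ operations per example force regret $\Omega((d^3/\tau)\ln T)$. With at most $s\ge2$ nonzero coefficients per pattern and $\tau\ge s$, the bound is $\Omega((ds^2/\tau)\ln T)$.
2. A Newton method with a `skip` schedule matches the dense bound for all $\tau$ above a constant multiple of $d$. Hence no representation of the rescaling matrix beats scheduling by more than a constant factor.
3. The dense lower bound carries over to finite precision with explicit horizons. These are polynomial in $d$ under a restriction on memory addressing, and exponential without it.

Section 2 states the results and Section 3 gives the algorithm. Sections 4 and 5 construct the hard sequences. The appendices apply the construction to the two models of computation.

## 2. Analysis

This section defines the learning problem, explains how time is counted, and states the bounds.

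### 2.1 Online Linear Prediction

In round $t=1,\dots,T$, the learner receives a pattern $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, predicts $p_t\in\mathbb R$, and receives a label $y_t\in\{-1,+1\}$. Its regret is

$$R_T=\sum_{t=1}^T\ell(y_tp_t)-\min_{\|u\|\le1}\sum_{t=1}^T\ell(y_tu^\top x_t).$$

The prediction need not be linear in $x_t$. Throughout, $d\ge2$ and the loss is convex and differentiable, with

$$\alpha:=-\ell'(0)>0\qquad\text{and}\qquad 0<\mu\le\ell''\le\beta\ \text{ on }(-1,1).\tag{1}$$

The squared, squared hinge and logistic losses all satisfy (1). Vector norms are Euclidean, and matrix norms are operator norms unless marked $F$ for Frobenius.

### 2.2 How Time Is Counted

Both models below are deterministic. Their programs and initial memory contents may depend arbitrarily on $d$ and $T$.

- A *real machine* has countably many registers holding real numbers. Each round starts by copying the pattern into registers $1,\dots,d$, and the prediction is taken from register $0$. An operation either tests whether a register is positive, or stores the result of one of $+,-,\times,\div,\sqrt{\ },\exp,\ln$ applied to registers. Undefined results are set to zero. A controller chooses the next operation and decides when to predict and when to end the round. It may be any function of the test outcomes, labels and pattern supports seen so far. Only operations are charged.

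- A *word machine* has a memory whose words and addresses have at most $\gamma\log_2T$ bits, for a constant $\gamma\ge1$. During round $t$ it knows $t$ and $x_t$, and it learns $y_t$ after predicting. Each read, write or prediction may be any function of this information and of the words read during the round. Only the memory survives to the next round, and only memory accesses are charged. This is the cell-probe model.

A learner *has cost $\tau$* if its total charge is at most $\tau T$ on every admissible sequence. Individual rounds may be much more expensive.

### 2.3 Time Against Regret

**Theorem 1** *There are a constant $c>0$ depending only on $\ell$, and a horizon $T_0$ depending only on $d$ and $\ell$, with the following property. Let $2\le s\le d$, $\tau\ge s$ and $T\ge T_0$. For every deterministic real machine of cost $\tau$ on patterns with at most $s$ nonzero coefficients, some sequence of such patterns and labels gives*

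$$R_T\ \ge\ c\,d\,\max\{1,\,s^2/\tau\}\,\ln T .$$

The proof is completed in Appendix A. It gives no explicit value of $T_0$.

**Theorem 2** *Let $L=\max_{[-1,1]}|\ell'|$, and assume that evaluating $\ell'$ takes $O(1)$ operations. For every integer $k\ge1$, the algorithm of Figure 1 is a deterministic real machine of cost $O(d+d^2/k)$. On every sequence,*

$$R_T\ \le\ k\Big[\frac12+\frac{L^2d}{2\mu}\ln\Big(1+\frac{\mu T}{d}\Big)\Big].$$

Taking $s=d$ and $k$ of order $\max\{1,d^2/\tau\}$ makes the two bounds agree, for every $\tau$ above a constant multiple of $d$. Table 1 lists three cases. We do not claim that Theorem 1 is tight when $s$ is much smaller than $d$.

| Budget of | Cost per example | Best regret within this budget |
|---|---|---|
| a first-order or diagonal step | $\Theta(d)$ | $\Theta(d^2\ln T)$ |
| a step of rank $j$, with $1\le j\le d$ | $\Theta(jd)$ | $\Theta((d^2/j)\ln T)$ |
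| a full second-order step | $\Theta(d^2)$ | $\Theta(d\ln T)$ |

Table 1: Worst-case regret of the best deterministic real machine on dense patterns, for $T\ge T_0$.

The product of the last two columns is the same in every row. The total time needed to reach a given accuracy therefore has the same order throughout.

**Corollary 3** *Assume that evaluating $\ell'$ takes $O(1)$ operations, and charge $d$ operations for receiving each pattern. Let $\varepsilon$ be small enough given $d$ and $\ell$. The least total time in which a deterministic real machine can guarantee $R_T\le\varepsilon T$, for a horizon of its choice, is $\Theta(d^3\varepsilon^{-1}\ln(1/\varepsilon))$.*

**Proof** Present one unit pattern followed by zero patterns, with labels such that $y_tp_t\le0$. This forces $R_T\ge\ell(0)-\min_{[0,1]}\ell>0$. Hence $T=\Omega(1/\varepsilon)$, and $T\ge T_0$ for small $\varepsilon$. If the total time is $\tau T$, then $\tau\ge d$, and Theorem 1 gives $\tau T\ge cd^3\varepsilon^{-1}\ln T$. For the upper bound, apply Theorem 2 with $k=1$ and $T$ a large multiple of $d\varepsilon^{-1}\ln(1/\varepsilon)$. ∎

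**Corollary 4** *Consider a deterministic real machine for online optimization on the unit ball, which receives the value and gradient of each loss at its current point. Suppose that, for some $T\ge T_0$, its regret is at most $Cd\ln T$ on all $2$-Lipschitz, $\frac14$-exp-concave losses. Then its cost is at least $cd^2/C-O(d)$.*

**Proof** The functions $w\mapsto\frac12(1-y\,w^\top x)^2$ belong to this class. The prediction $w^\top x$, the value and the gradient take $O(d)$ operations. Apply Theorem 1 with $s=d$ and the squared loss. ∎

### 2.4 Finite Precision and Explicit Horizons

Call a word machine *scheduled* if, given the sets of addresses accessed in the earlier rounds, at most $T^\gamma$ address sets are possible in the next round. This allows any access pattern fixed in advance, and also a few data-dependent decisions per round. The usual dense implementations of SGD, SGD-QN and online limited-memory BFGS are scheduled.

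**Theorem 5** *There are constants $c,C>0$ depending only on $\ell$ and $\gamma$ with the following property. Let $d\le\tau\le cd^2$ and $T\ge d^C$. Consider a deterministic word machine of cost $\tau$ such that either*

*(a) it is scheduled, or*

*(b) its memory has $m\ge2$ words and $T\ge m^d$.*

*Then $R_T\ge c\,(d^3/\tau)\ln T$ on some sequence whose pattern coefficients have at most $\log_2T$ binary digits after the point.*

The proof is completed in Appendix B.

## 3. Scheduling the Newton Updates

Figure 1 applies the `skip` idea of Bordes et al. (2009) to the whole second-order update. It is a mini-batch form of the method of Hazan et al. (2007). Projections are replaced by clipping, with a gradient correction in the spirit of Cutkosky and Orabona (2018). These ingredients are standard, and we include the proof to show that Theorem 1 is tight.

```
Require: k (the skip parameter), h = μ/L²
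 1: w = 0, B = I, G = 0, δ = 0
 2: for t = 1, ..., T do
 3:     predict p = max(-1, min(1, wᵀx_t)) and receive y_t
 4:     g = y_t ℓ'(y_t p);  if g (wᵀx_t - p) < 0 then g = 0
 5:     G = G + g x_t / k;  δ = δ + g (wᵀx_t - p) / k
 6:     if k divides t then
 7:         z = B G;  κ = Gᵀz
 8:         w = w - (1 + hδ) z / (1 + hκ)
 9:         B = B - h z zᵀ / (1 + hκ);  G = 0;  δ = 0
10:     end if
11: end for
```

Figure 1: A Newton method with one matrix update every $k$ examples.

**Proof of Theorem 2** The cost bound is immediate. Fix $u$ with $\|u\|\le1$. Strong convexity on $[-1,1]$ gives

$$\ell(y_tp_t)-\ell(y_tu^\top x_t)\le g_t(p_t-u^\top x_t)-\tfrac\mu2(p_t-u^\top x_t)^2 .$$

This remains true when line 4 resets $g_t$. In that case $|p_t|=1$ and the original value satisfies $g_tp_t<0$, so the term removed is nonpositive.

Consider one batch, and treat an incomplete last batch as if it also ended with an update. Let

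$$r(u)=\frac1k\sum_t g_t(p_t-u^\top x_t)=G^\top(w-u)-\delta,\qquad f(u)=-r(u)+\frac h2r(u)^2 .$$

By Cauchy–Schwarz, $r(u)^2\le\frac{L^2}k\sum_t(p_t-u^\top x_t)^2$. The regret of the batch against $u$ is therefore at most $-kf(u)$.

The function $f$ has Hessian $hGG^\top$ and gradient $(1+h\delta)G$ at $w$. By induction, $w$ and $B^{-1}$ are the minimizer and the Hessian of $\frac12\|u\|^2+\sum f(u)$, where the sum runs over the past batches. Since $\delta\ge0$, adding a batch changes the minimum value by

$$f(w)-\frac{(1+h\delta)^2\kappa}{2(1+h\kappa)}=\frac{2\delta+h\delta^2-\kappa}{2(1+h\kappa)}\ge-\frac{\ln(1+h\kappa)}{2h}.$$

The terms $\ln(1+h\kappa)$ add up to the final value of $\ln\det B^{-1}$. This is at most $d\ln(1+\mu T/d)$ because $h\|G\|^2\le\mu$. Hence $-\sum f(u)\le\frac12+\frac d{2h}\ln(1+\mu T/d)$. ∎

## 4. Hiding Repeated Examples

An algorithm that waits $k$ rounds before reacting loses a factor $k$ when each example is repeated $k$ times. This is the classical argument for delayed feedback (Weinberger and Ordentlich, 2002). A general algorithm could notice the repetitions, so we disguise them by adding vectors from a hidden subspace.

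The adversary always chooses the label

$$y_t=-1\ \text{ if }p_t>0,\qquad y_t=+1\ \text{ otherwise}.\tag{2}$$

The learner then loses at least $\ell(0)$ in every round.

Divide time into *bursts* of $k$ rounds. Since the learner is deterministic, the past and the patterns $x_1,\dots,x_k$ of a burst determine its labels and its cost. The matrix with columns $y_1x_1,\dots,y_kx_k$ is the *signed burst*. Fix a matrix $E$ with $d$ columns, at most $d$ rows, and $\|E\|\le1$.

- A burst is a *decoy* if all its patterns lie in $\ker E$.
- A burst is *slow* if it costs more than $4k\tau$.
- A vector $v$ is *available* if some burst of admissible patterns, played now, satisfies $E\,y_ix_i=v$ for all $i=1,\dots,k$.

Slow decoys use up the learner's time, and available vectors produce regret.

**Lemma 6** *Let the learner have cost $\tau$. Let $1\le k\le d$, $r\ge1$, $\rho>0$ and $T\ge3$, with*

$$\sqrt T\ge(1+\alpha^2/\beta^2)(1+d^2\ln T).\tag{3}$$

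*Assume that the following holds at the start of every burst at which no decoy is slow. For each $\hat\theta$ with $\|\hat\theta\|\le1$ and coefficients in $T^{-2}\mathbb Z$, there are $r$ available vectors orthogonal to $\hat\theta$ whose Gram determinant is at least $\rho^{2r}$. Then some sequence gives*

$$R_T\ge\frac{\alpha^2}{2\beta}\Big(\frac{kr}2\ln\frac{\rho^2\sqrt T}{4r}-1\Big).$$

**Proof** Put $v_t=Ey_tx_t$ and $\lambda=\sqrt T$. With sums over the past rounds, define

$$A=\lambda I+\sum v_tv_t^\top,\qquad G=\sum v_t,\qquad\theta=A^{-1}G,\qquad\Phi=G^\top A^{-1}G,\qquad D=\ln\det(A/\lambda).$$

If a slow decoy exists, the adversary plays it, and none of these quantities changes. Otherwise it obtains $\hat\theta$ by rounding the coefficients of $\theta$ toward zero to multiples of $T^{-2}$. Among the $r$ vectors given by the assumption, it picks a vector $v$ that maximizes $\kappa=v^\top A^{-1}v$ and plays the corresponding burst. We call such a burst *active*. Rounds left over at the end receive zero patterns. We check below that $\|\theta\|\le1$ throughout, so that the strategy is well defined.

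*Growth of $\Phi$.* We have $\Phi=\max_\vartheta\,(2\vartheta^\top G-\vartheta^\top A\vartheta)$. An active burst therefore increases $\Phi$ by

$$k-\min_\Delta\big[\Delta^\top A\Delta+k(1-\theta^\top v-\Delta^\top v)^2\big]=k-\frac{k(1-\theta^\top v)^2}{1+k\kappa}.$$

Since $\hat\theta^\top v=0$, we have $|\theta^\top v|\le\sqrt d/T^2\le1/(3T)$. The increase is thus within $k/T$ of $k^2\kappa/(1+k\kappa)$.

The same burst increases $D$ by $\ln(1+k\kappa)$, and $k\kappa\le k/\lambda\le1$. For $0\le x\le1$ we have $\frac12\ln(1+x)\le\frac x{1+x}\le\ln(1+x)$. After every burst, therefore,

$$\tfrac12kD-1\le\Phi\le kD+1 .\tag{4}$$

Now $D\le d\ln(1+\sqrt T)\le d\ln T$ and $\lambda\|\theta\|^2\le\Phi$. Together with (3) and (4), this gives $\|\theta\|\le\min\{1,\beta/\alpha\}$. By induction, the strategy is well defined.

*Growth of $D$.* Let $V$ have the $r$ available vectors as columns. All eigenvalues of $A$ are at least $\lambda$, so the product of any $r$ of them is at most $\lambda^re^D$. Hadamard's inequality and eigenvalue interlacing give

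$$\kappa^r\ge\det(V^\top A^{-1}V)\ge\lambda^{-r}e^{-D}\det(V^\top V)\ge\lambda^{-r}e^{-D}\rho^{2r}.$$

An active burst increases $D$ by at least $k\kappa/2$. It therefore increases $e^{D/r}$ by at least $k\rho^2/(2r\lambda)$.

The total charge is at most $\tau T$, so at most $T/(4k)$ bursts are slow. Since $T\ge4k$ by (3), at least $T/(2k)$ bursts are active. At the end,

$$D\ge r\ln\frac{\rho^2\sqrt T}{4r}.\tag{5}$$

*The comparator.* Take $u=(\alpha/\beta)E^\top\theta$ with the final $\theta$. Then $\|u\|\le1$ and $y_tu^\top x_t=(\alpha/\beta)\theta^\top v_t$. By (1),

$$\sum_t\ell(y_tu^\top x_t)\le T\ell(0)-\frac{\alpha^2}\beta\theta^\top G+\frac{\alpha^2}{2\beta}\theta^\top A\theta=T\ell(0)-\frac{\alpha^2}{2\beta}\Phi .$$

The learner loses at least $T\ell(0)$, so (4) and (5) give the claim. ∎

## 5. A Short Computation Cannot Isolate a Subspace

It remains to find available vectors when no decoy is slow. Let $n$ be a multiple of four. For $M\in[0,1/n]^{n\times n}$, define

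$$E_M=\tfrac12\,[\,-M\ \ I\,],\qquad W_M=\ker E_M=\{(a,Ma):a\in\mathbb R^n\},\qquad\mathcal K=\big[-\tfrac1{2n},\tfrac1{2n}\big]^n .$$

Then $\|M\|\le1$, $\|E_M\|\le1$, and $\|(a,Ma)\|\le1$ for $a\in\mathcal K$.

### 5.1 Slices

Given a set $\mathcal R\subset\mathbb R^{2n\times k}$, a matrix $Z_0\in\mathbb R^{2n\times k}$ and a vector $u\in\mathbb R^{2n}$, define the *slice*

$$S(\mathcal R,Z_0,u)=\{z\in\mathbb R^{2n}:\ Z_0+z\mathbf 1^\top\in\mathcal R,\ \ u^\top z=0\},\tag{6}$$

where $\mathbf 1\in\mathbb R^k$ is the all-ones vector. Suppose that $\mathcal R$ consists of signed bursts that can be played now, that the columns of $Z_0$ lie in $W_M$, and that $u=E_M^\top\hat\theta$. Then $E_Mz$ is available and orthogonal to $\hat\theta$ for every $z$ in the slice.

We will take $\mathcal R$ to be a set of bursts that the learner handles with the same short computation. One such set contains many decoys, so one of its slices contains much of $W_M$. However, the slice is described by far fewer than the $n^2$ numbers in $M$. The next two lemmas show that, for a suitable $M$, it must then extend away from $W_M$ in many directions.

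### 5.2 Slices with Few Real Parameters

Call a set *definable* if a first-order formula over the reals describes it, using real constants, $+$, $\times$, $<$ and $\exp$. This structure is o-minimal (Wilkie, 1996). We use the following consequences (van den Dries, 1998, Chapters 3, 4 and 6).

- Definable sets are Borel sets.
- From a definable family of nonempty sets, one can choose an element of each set as a definable function of its parameter.
- The union of a definable family of sets of dimension at most $j$, indexed by a subset of $\mathbb R^q$, has dimension at most $q+j$.
- A definable subset of $\mathbb R^N$ of dimension less than $N$ is nowhere dense.

Counting parameters is a classical method for exact computation (Winograd, 1970). Here we need a margin $\rho$ that is uniform over the parameters, because the learner's registers change over time.

**Lemma 7** *Let $(S_\xi)_{\xi\in\mathbb R^q}$ be a definable family of subsets of $\mathbb R^{2n}$ with $q\le n^2/2$, and let $\eta>0$. There are $M\in[0,1/n]^{n\times n}$ and $\rho>0$ with the following property. Whenever $\{a\in\mathcal K:(a,Ma)\in S_\xi\}$ has volume at least $\eta\operatorname{vol}\mathcal K$, the set $E_MS_\xi$ contains $n/4$ vectors with Gram determinant at least $\rho^{n/2}$.*

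**Proof** Call a pair $(N_1,N_2)$ of $\frac{3n}4\times n$ matrices a *certificate* for $(\xi,\rho)$ if $N_2N_2^\top=I$ and $\|[N_1\ N_2]z\|\le2\rho$ for all $z\in S_\xi$. For each $(\xi,\rho)$ that has a certificate, choose one definably. Let $\mathcal M$ be the set of matrices $M'$ such that $N_1+N_2M'=0$ for some chosen certificate.

Each such equation defines an affine space of dimension $n^2/4$. Hence $\dim\mathcal M\le q+1+n^2/4<n^2$, and $\mathcal M$ is nowhere dense. Choose $M\in[0,1/n]^{n\times n}$ and $\Delta>0$ such that $\|M-M'\|_F\ge\Delta$ for all $M'\in\mathcal M$. Set $\rho=\eta\Delta/(8n^2)$.

Let $\xi$ satisfy the volume condition. Pick vectors of $E_MS_\xi$ one at a time, each at distance at least $\rho$ from the span of the previous ones. If we obtain $n/4$ vectors, we are done.

Otherwise $E_MS_\xi$ lies within distance $\rho$ of a subspace of dimension less than $n/4$. Let $P$ have $3n/4$ orthonormal rows orthogonal to that subspace. Then $(-PM,P)$ is a certificate for $(\xi,\rho)$. Let $(N_1,N_2)$ be the chosen certificate for $(\xi,\rho)$, and put $F=N_1+N_2M$.

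We have $\|Fa\|\le2\rho$ on a fraction at least $\eta$ of $\mathcal K$. If $F_{ij}\ne0$ and the other coefficients of $a$ are fixed, this inequality confines $a_j$ to an interval of length $4\rho/|F_{ij}|$. Since $\mathcal K$ has side $1/n$, it follows that $|F_{ij}|\le4n\rho/\eta$. Thus $\|F\|_F\le\Delta/2$.

The matrix $M'=M-N_2^\top F$ satisfies $N_1+N_2M'=0$, so it belongs to $\mathcal M$. But $\|M-M'\|_F=\|F\|_F<\Delta$, a contradiction. ∎

### 5.3 Slices with Short Descriptions

In finite precision, a union bound replaces the dimension count. We use the fact that an affine subspace of dimension $j$ contains at most $Q^j$ points of a product grid with $Q$ values per coordinate. This holds because some $j$ coordinates determine the others.

**Lemma 8** *Let $Q\ge16$ be an integer, and let $\mathcal S$ be a family of fewer than $Q^{n^2/8}$ subsets of $\mathbb R^{2n}$. There is a matrix $M$ with entries in $\{0,\dots,Q-1\}/(nQ)$ such that, for all $S\in\mathcal S$,*

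$$\dim\operatorname{span}(S\cap W_M)\ge3n/4\quad\Longrightarrow\quad\dim\operatorname{span}(E_MS)\ge n/4 .$$

**Proof** Draw the entries of $M$ independently and uniformly. Fix $S$, and write $U=\operatorname{span}S=\ker[N_1\ N_2]$. Put $F=N_1+N_2M$, whose kernel is isomorphic to $U\cap W_M$.

Suppose that the implication fails. Then $\operatorname{rank}F\le n/4$ and

$$\dim U=\dim(U\cap W_M)+\dim E_MU<5n/4 .$$

Thus $\operatorname{rank}[F\ N_2]=\operatorname{rank}[N_1\ N_2]>3n/4$, which forces $\operatorname{rank}N_2>n/2$. This last condition does not involve $M$, so we may assume that it holds.

The columns of $F$ are independent random vectors. Requiring one of them to lie in a given subspace of dimension at most $n/4$ confines the corresponding column of $M$ to an affine space of codimension at least $n/4$. This has probability at most $Q^{-n/4}$.

If $\operatorname{rank}F\le n/4$, then some $3n/4$ columns each lie in the span of their predecessors, and each of these spans has dimension at most $n/4$. Expose the columns in order and sum over the possible positions. The failure probability is at most $2^nQ^{-3n^2/16}\le Q^{-n^2/8}$. A union bound over $\mathcal S$ finishes the proof. ∎

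## 6. Conclusion

For deterministic real machines, worst-case dense sequences and long horizons, the best product of cost per example and regret has order $d^3\ln T$. This holds across the whole range from first-order to second-order budgets. A `skip` schedule attains every point of the trade-off, and regret $O(d\ln T)$ requires the quadratic cost of a Newton step.

The proofs use determinism in an essential way, because the adversary simulates the learner to select its patterns. A learner with private random bits could test membership in $W_M$ with one stored random linear form, as in the test of Freivalds (1977). Our bounds therefore say nothing about randomized learners, or about independent and identically distributed examples. In particular, Corollary 3 does not settle the $d^3/\varepsilon$ conjecture of Mhammedi and Gatmiry (2023) for stochastic optimization. We also leave open whether Theorem 5 holds at polynomial horizons with unrestricted addressing.

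## Appendix A. Proof of Theorem 1

Let $n$ be the largest power of two with $2n\le s$, so that $n>s/4$. Put

$$c_0=1/2000,\qquad\Gamma=c_0n^2,\qquad k=\lfloor\Gamma/(4\tau)\rfloor .$$

Since $\tau\ge2n$, we have $k\le c_0n/8$.

*The case $k=0$.* Here $s^2/\tau\le64/c_0$, so it suffices to prove $R_T=\Omega(d\ln T)$. Use bursts of length one and $E=I$. Form $r=\lfloor d/2\rfloor$ disjoint pairs of coordinates. Each pair supports a unit pattern orthogonal to $\hat\theta$, and that pattern or its opposite is available. Lemma 6 applies with $\rho=1$.

From now on $k\ge1$. Then $n$ is a multiple of four and $k\ge\Gamma/(8\tau)\ge c_0s^2/(128\tau)$. Form $J=\lfloor d/(2n)\rfloor$ disjoint blocks of $2n$ coordinates. Patterns supported in one block have at most $s$ nonzero coefficients, and we identify them with vectors of $\mathbb R^{2n}$.

*A definable family.* Consider a burst that is supported in one block, is labelled by (2), and uses at most $\Gamma$ operations. Its *trace* records the block, the supports, the labels, the operations, the test outcomes, and the moments of the predictions and round boundaries. Up to renaming the registers other than $0,\dots,d$, only finitely many traces are possible. Their list depends only on $d,n,k$.

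A trace uses at most $2\Gamma+1$ register values from before the burst: two for each operation, and that of register $0$. Given a trace and these values, consider all $k$-tuples of patterns of norm at most one, with the recorded supports, on which the recorded operations produce the recorded test outcomes and labels. Let $\mathcal R$ be the set of their signed bursts.

If the trace and the values come from the learner's current state, the learner follows that trace on every one of these tuples. Indeed, by induction on the steps, its controller makes the same observations. Every element of $\mathcal R$ can then be played.

The slices (6) of all these sets form one definable family. Its parameters are an index for the trace, the register values, $Z_0$ and $u$. Their number is at most

$$1+(2\Gamma+1)+2nk+2n\le2\Gamma+6nk\le3\Gamma\le n^2/2 .$$

Let $K=2^{(2n+1)k+\Gamma+1}$ and $\eta=2^{-nk}/K$. Lemma 7 provides $M$ and $\rho$, which depend only on $d,n,k$. Let $E$ be block diagonal with $J$ copies of $E_M$, and zero on the remaining coordinates.

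*The assumption of Lemma 6.* Fix a history at which no decoy is slow, a vector $\hat\theta$, and a block. For $a_1,\dots,a_k\in\mathcal K$, the burst with patterns $(a_i,Ma_i)$ in this block is a decoy. It therefore costs at most $4k\tau\le\Gamma$.

The trace of such a burst is determined by its supports, labels and test outcomes. At most $K$ traces occur, so one of them covers a fraction at least $1/K$ of $\mathcal K^k$. Let $\mathcal R$ be its set of signed bursts. The labels are constant on this trace, and changing signs preserves $\mathcal K$ and its volume. Hence

$$\big\{(a_1,\dots,a_k)\in\mathcal K^k:\ \big((a_i,Ma_i)\big)_{i\le k}\in\mathcal R\big\}$$

has volume at least $(\operatorname{vol}\mathcal K)^k/K$.

Change variables to $a_1$ and the differences $b_i=a_i-a_1\in2\mathcal K$, with $b_1=0$. By Fubini's theorem, some value of the differences leaves a set of $a_1\in\mathcal K$ of volume at least $\eta\operatorname{vol}\mathcal K$. Let $Z_0$ have the columns $(b_i,Mb_i)$, and let $u$ be the part of $E^\top\hat\theta$ in this block. Since $u$ is orthogonal to $W_M$, the slice $S(\mathcal R,Z_0,u)$ satisfies the volume condition of Lemma 7.

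We obtain $n/4$ available vectors orthogonal to $\hat\theta$, with Gram determinant at least $\rho^{n/2}$. Vectors from different blocks are orthogonal to each other. The assumption of Lemma 6 therefore holds with $r=Jn/4\ge d/16$.

*The bound.* For a given $d$, only finitely many pairs $(n,k)$ occur. We can thus choose $T_0$ so that (3) holds and $\rho^2\sqrt T/(4r)\ge T^{1/4}$ for all of them whenever $T\ge T_0$. Lemma 6 gives

$$R_T\ge\frac{\alpha^2}{2\beta}\Big(\frac{kd}{128}\ln T-1\Big).$$

Since $k\ge\max\{1,c_0s^2/(128\tau)\}$, the theorem follows after enlarging $T_0$. ∎

## Appendix B. Proof of Theorem 5

Define $n,\Gamma,k$ as in Appendix A, now with $s=d$ and $c_0=1/(2000\gamma)$. Taking $c\le c_0/64$ ensures that $1\le k\le c_0n/8$ and $k\ge c_0d^2/(128\tau)$. Choose $C\ge400$ large enough for (3) to hold.

Let $Q$ be the largest power of two not exceeding $T^{1/24}$. Then $Q\ge T^{1/48}\ge d^8$. Put $\delta=1/(2n^2Q^2)$, which is a power of two larger than $1/T$. Consider patterns of norm at most one that are supported on the first $2n$ coordinates and have coefficients in $\delta\mathbb Z$. We call them *grid patterns*.

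*A small family.* Specify a starting round and a list of at most $\Gamma$ addresses with their contents. These data determine which bursts of grid patterns, labelled by (2), access only the listed addresses. They also determine the labels of those bursts. Let $\mathcal R$ be the resulting set of signed bursts. There are at most $T(T^{2\gamma}+1)^\Gamma\le T^{1+3\gamma\Gamma}$ such sets.

Let $\mathcal S$ consist of their slices (6) with the following two restrictions.

- The entries of $Z_0$ lie in $\delta\mathbb Z\cap[-2,2]$, which leaves at most $T$ values for each.
- The entries of $u$ lie in $(2nQT^2)^{-1}\mathbb Z\cap[-1,1]$, which leaves at most $T^3$ values for each.

Since $1+2nk+6n\le9nk\le2\Gamma$, we have

$$|\mathcal S|\le T^{1+3\gamma\Gamma+2nk+6n}\le T^{5\gamma\Gamma}=T^{n^2/400}<Q^{n^2/8}.$$

Take $M$ from Lemma 8, and let $E$ be $E_M$ padded with zero columns.

*The assumption of Lemma 6.* Fix a history at which no decoy is slow, and a vector $\hat\theta$ as in that lemma. Consider the $(2Q+1)^{nk}$ decoys whose patterns are $(a_i,Ma_i)$ with $a_i\in\{-Q,\dots,Q\}^n/(2nQ)$. These are bursts of grid patterns, and each accesses at most $\Gamma$ words.

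Let $K$ be the number of different address sets that they access. In case (a), $K\le T^{\gamma k}$. In case (b), $K\le(m+1)^\Gamma\le m^{2\Gamma}\le T^{c_0n}$. In both cases,

$$K\le T^{n/2000}\le Q^{n/8}.$$

Take the most frequent address set with its current contents, and let $\mathcal R$ be the associated set of signed bursts. All its elements can be played now. Signing maps our decoys to decoys of the same form and is at most $2^k$-to-one. So $\mathcal R$ contains at least $(2Q+1)^{nk}/(2^kK)$ of them.

Group these by their differences $b_i=a_i-a_1$. In each coordinate, a $k$-tuple of grid values has a unique translate whose minimum is the lowest grid value. There are thus at most $\big(k(2Q+1)^{k-1}\big)^n$ groups. Since $2^kk^n\le d^n\le Q^{n/8}$, the size of some group is at least

$$\frac{(2Q+1)^n}{2^kk^nK}\ge(2Q+1)^{3n/4}.$$

The values of $a_1$ in this group are distinct grid points, so they span at least $3n/4$ dimensions.

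Let $Z_0$ have the columns $(b_i,Mb_i)$, and let $u=E_M^\top\hat\theta$. The slice $S=S(\mathcal R,Z_0,u)$ belongs to $\mathcal S$ and contains $(a_1,Ma_1)$ for every member of the group. By Lemma 8, $E_MS$ contains $r=n/4$ linearly independent vectors. They are available and orthogonal to $\hat\theta$.

Since $b_1=0$, every element of $S$ is a grid pattern. Hence $E_MS\subset\rho\mathbb Z^n$ with $\rho=1/(4n^3Q^3)$. The Gram determinant of linearly independent integer vectors is at least one, so that of our vectors is at least $\rho^{2r}$.

*The bound.* We have

$$\frac{\rho^2\sqrt T}{4r}=\frac{\sqrt T}{16n^7Q^6}\ge\frac{T^{1/4}}{d^7}\ge T^{1/8}.$$

Since $r\ge d/16$, Lemma 6 gives $R_T\ge\frac{\alpha^2}{2\beta}\big(\frac{kd}{256}\ln T-1\big)$. Here $\frac{kd}{256}\ln T\ge2$ and $k\ge c_0d^2/(128\tau)$. The claim follows for a small enough $c$. ∎
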